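\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rg}{\mathsf{R}}
\newcommand{\dvg}{\operatorname{div}_\gamma}
\newcommand{\eps}{\varepsilon}

\title{Radon--Wasserstein and Other Particle-Computable\\ KL Flows Can Stall in High Dimensions}
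\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Radon--Wasserstein gradient flows of the Kullback--Leibler (KL) divergence were designed so that their velocities can be computed from particles in high dimensions. We show that, started from the standard Gaussian, these mean-field flows can stall on targets for which the Fokker--Planck equation converges in time $O(\log d)$. For an explicit product target with a dimension-free log-Sobolev constant, the mean is wrong by order $\sqrt d$ until time $e^{cd}$. For suitable log-concave targets with condition number below $2$, it is wrong by order $\sqrt d$ for any prescribed polynomial time, or by a diverging amount until time $\exp(cd^{1/3})$. The bounds are uniform in the regularization, and they hold for the global weak solutions of the unregularized equation that we construct.

We then prove that the obstruction is information-theoretic. Consider any KL-decreasing flow from the standard Gaussian whose velocity field can be reconstructed, to any inverse-polynomial accuracy, from polynomially many particles and evaluations of the potential. Assume either that the Lipschitz norm of the velocity is bounded and controlled by the dissipation, or that the action and Fisher information are bounded, with polynomial constants. Then at polynomial times its worst-case error in the mean over well-conditioned log-concave targets is at least of order $\sqrt d$.
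\end{abstract}

\section{Introduction}

Many sampling methods move a cloud of particles so as to decrease the KL divergence from a target $\pi\propto e^{-U}$. The gradient flow in the Wasserstein geometry is the Fokker--Planck equation. For well-conditioned log-concave targets it converges in time $O(\log d)$, and Langevin Monte Carlo simulates it at polynomial cost \cite{Dal,VW}. Its velocity, however, involves the score of the evolving density, which is hard to estimate from particles. This has motivated a search for other geometries, of which the best known is the one behind Stein Variational Gradient Descent (SVGD) \cite{LW,Liu}. One would like a geometry in which the velocity can be computed from polynomially many particles and the flow still converges in polynomial time.

Hess-Childs, Slep\v{c}ev, and Xu \cite{HSX} made the design principle explicit: the geometry should only admit velocities of low information-theoretic complexity. Their Radon--Wasserstein (RW) geometry admits averages of one-dimensional motions. With $R^\theta$ denoting the pushforward under $x\mapsto x\cdot\theta$, its gradient flow is
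\begin{equation}\label{eq:RW}
\partial_t\rho+\nabla\cdot(\rho v)=0,\quad v_t(x)=\fint_{\Sd}\theta\,u_t(\theta,x\cdot\theta)\,d\theta,\quad u_t=-\frac{\partial_pR^\theta\rho_t+R^\theta(\rho_t\nabla_\theta U)}{R^\theta\rho_t}.
\end{equation}
They proved that a regularized version, the RRW flow, converges to $\pi$, without a rate. In their experiments the convergence time grows only mildly with $d$.

We show that in the worst case this time is exponential. Let $\kappa>0$ be a small constant and
\begin{equation}\label{eq:product}
U(x)=\sum_{i=1}^d\Big(\frac{x_i^2}{2}+\kappa(1+\sin x_i)\cos(\sqrt d\,x_i)\Big).
\end{equation}
This target has a dimension-free log-Sobolev constant, and for large $d$ each of its coordinates has mean at least $c>0$. Yet the RRW flow from the standard Gaussian $\gamma$ stays within relative entropy $d^{-30}$ of $\gamma$ until time $e^{cd}$, whatever the kernel and the regularization parameter. So does every limit obtained by removing the regularization.

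Convexity does not prevent this. For $8\le m\le cd$ we construct targets with $\frac34I\le\nabla^2U\le\frac54I$ whose mean has size at least
\[
c\sqrt d\,/\,(m^{3/2}\log m),
\]
and on which these flows stay near $\gamma$ until time $(d/m)^{cm}/d^4$, provided this time is at least $1$. For fixed $m$ the error has order $\sqrt d$. The mode of such a target is always within $\sqrt{4d/3}$ of its mean, so in the worst case a polynomially long run improves on the mode by at most a constant factor.

Our second group of results shows that the design principle itself is responsible. We allow the flow to depend on the measure, on time, and on the target, linearly or not. We ask that it decrease the KL divergence, that its velocity field be recoverable from a limited number of particles and evaluations of $U$, and that it satisfy one of two quantitative regularity conditions. Any such flow from $\gamma$ stalls on some of the same log-concave targets. The reason is that $\gamma$ is essentially the best approximation to $\pi$ that can be built from the available information. A flow that moved toward the correct mean would have to \emph{increase} the KL divergence.

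These are worst-case statements about mean-field flows, and the constants are far from optimal. They do not conflict with the experiments in \cite{HSX}. We make no claim about the kernel-density (KDRW) flow of \cite{HSX}, or about long runs with a fixed number of particles. Methods in which each particle also follows its own drift $-\nabla U$, such as Langevin and blob methods, are outside our framework.

\subsection{Outline}

Subsections~\ref{sec:related} and~\ref{sec:notation} discuss earlier work and fix notation. Section~\ref{sec:setting} defines a class of curves containing all RRW flows, states the existence of weak solutions to \eqref{eq:RW} (Proposition~\ref{prop:limit}), and introduces the targets.

Section~\ref{sec:RW} proves the lower bound for the RW geometry, Theorem~\ref{thm:RW}. Section~\ref{sec:general} treats other geometries. Theorem~\ref{thm:lip} concerns metrics that control the Lipschitz norm, and Theorem~\ref{thm:fisher} replaces the metric by a bound on the Fisher information.

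The properties of the targets are proved in Appendix~\ref{app:targets}, and the weak solutions are constructed in Appendix~\ref{app:limit}.

\subsection{Related work}\label{sec:related}

For SVGD, entropy dissipation gives rates in the kernel Stein discrepancy, both for the mean-field dynamics \cite{KSALG} and for finitely many particles \cite{BBG}. Exponential convergence holds for certain singular kernels \cite{CSW}, whereas regular kernels have no spectral gap \cite{DNS}. Variance collapse for small numbers of particles is studied in \cite{Ba}. Dogariu and Bruna \cite{DB} obtain dimension-free rates in a Barron geometry when the relative score has small Barron norm along the path.

The closest work we know is that of Chizat, Colombo, Colombo, and Fern\'andez-Real \cite{CCCF}. They prove local polynomial rates for SVGD with Riesz kernels on the torus, show sharpness for uniform targets by linearization, and point out that the exponent deteriorates with the dimension. St\'ephanovitch and Aamari \cite{SA} prove logarithmic lower bounds for Gaussian drifting flows on the torus. These results concern particular kernels and errors in the whole density. Ours concern the mean, and those of Section~\ref{sec:general} do not assume any formula for the velocity. Ghio, Dandi, Krzakala, and Zdeborov\'a \cite{GDKZ} use spin glasses to compare generative flows with Langevin dynamics. Their obstruction is a phase transition, whereas our spin-glass targets are strongly log-concave. Lower bounds that apply to all log-concave samplers \cite{CDLLN,Dog} are necessarily at most polynomial.

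We use several known ideas. Deducing slow motion from an energy bound near the initial state goes back to Bronsard and Kohn \cite{BK}. That random projections barely see high Hermite degrees underlies statistical query lower bounds \cite{DKS} and the degree barrier for kernel methods \cite{GMMM}. The inequality $\|(G')^2/G\|_{L^2}\le3\|G''\|_{L^2}$ for $G\ge0$ is a square-root estimate of the type proved by Lions and Villani \cite{LV}. Lemma~\ref{lem:info} follows the information bounds for adaptive estimates in \cite{RZ,XR}, and the mean of our targets is computed by the second-moment method for high-temperature spin glasses \cite{ALR}.

\subsection{Notation}\label{sec:notation}

\begin{itemize}\addtolength{\itemsep}{-4pt}
\item $c,C>0$ are universal constants that may change from line to line, and $C_0\ge5^{16}$ is a sufficiently large universal constant. Throughout, $m$ is an integer and
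\[8\le m\le d/C_0,\qquad N:=(d/m)^m.\]
\item $\gamma$ and $\gamma_1$ are the standard Gaussian measures (or densities) on $\R^d$ and $\R$. The norm of $L^q(\gamma)$ is $\|\cdot\|_q$, and $\dvg v:=\nabla\cdot v-x\cdot v$.
\item $\Pi_{<m}$ is the orthogonal projection of $L^2(\gamma)$ onto polynomials of degree less than $m$.
\item $P_\beta h(x):=\int h(\beta x+\sqrt{1-\beta^2}\,y)\,d\gamma(y)$ is the Mehler operator. It multiplies the Hermite component of degree $j$ by $\beta^j$. Hypercontractivity gives $\|P_\beta h\|_2\le\|h\|_{1+\beta^2}$, and $\|h\|_4\le3^{j/2}\|h\|_2$ for polynomials of degree at most $j$ \cite[Chapter 5]{Jan}.
\item $\Hc(\cdot|\cdot)$ is relative entropy, $\F:=\Hc(\cdot|\pi)$, and $\Wc$ is the quadratic Wasserstein distance. For $\rho=f\gamma$ we use the standard inequalities $\|\sqrt f-1\|_2^2\le\Hc(\rho|\gamma)$, $\|f-1\|_1^2\le2\Hc(\rho|\gamma)$ (Pinsker), and $\Wc(\rho,\gamma)^2\le2\Hc(\rho|\gamma)$ (Talagrand).
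\item $\|v\|_{W^{1,\infty}}:=\max(\sup|v|,\operatorname{Lip}v)$, matrices carry the operator norm, and $\nabla_\theta:=\theta\cdot\nabla$.
\end{itemize}

\section{Radon descent curves and target measures}\label{sec:setting}

All our potentials have the form $U(x)=|x|^2/2+W(x)$, where $W\in C^2$ is bounded together with its first two derivatives. Thus
\begin{equation}\label{eq:split}
\F(\rho)-\F(\gamma)=\Hc(\rho|\gamma)+\int W\,d(\rho-\gamma).
\end{equation}

\subsection{Radon descent curves}

\begin{definition}
A \emph{Radon curve} on $[0,T]$ is a curve $\rho_t=X_t\#\gamma$, where $X_t$ is the flow of a Borel field $v$ such that $\int_0^T(|v_t(0)|+\operatorname{Lip}v_t)\,dt<\infty$ and
\[
v_t(x)=\fint_{\Sd}\theta\,u_t(\theta,x\cdot\theta)\,d\theta,\qquad \|u_t\|_{\rho_t}^2:=\fint_{\Sd}\int_\R u_t^2\,dR^\theta\rho_t\,d\theta\in L^1(0,T).
\]
It is a \emph{Radon descent curve} if
\begin{equation}\label{eq:descent}
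\F(\rho_t)+\int_0^t\|u_s\|_{\rho_s}^2\,ds\le\F(\gamma)\qquad\text{for all }t\le T.
\end{equation}
\end{definition}

The Lipschitz assumption is qualitative: no estimate in Section~\ref{sec:RW} depends on the size of $\operatorname{Lip}v_t$. By Jensen's inequality, $\|v_t\|_{L^2(\rho_t)}\le\|u_t\|_{\rho_t}$.

Let $k\in W^{1,1}(\R)\cap C_b^2(\R)$ be a positive, even probability density, and let $\eps>0$. The RRW flow is obtained by replacing $u_t$ in \eqref{eq:RW} with
\[
u_t=-k*\Big(\frac{\eta_t}{k*R^\theta\rho_t+\eps}\Big),\qquad \eta_t:=k'*R^\theta\rho_t+k*R^\theta(\rho_t\nabla_\theta U).
\]
By \cite[Theorem 5.4 and Propositions 5.5 and 5.12]{HSX}, it has a unique global solution from $\gamma$, its velocity is bounded in $W^{1,\infty}$ on bounded time intervals, and
\begin{equation}\label{eq:balance}
\F(\rho_t)+\int_0^t\fint_{\Sd}\int_\R\frac{\eta_s^2}{k*R^\theta\rho_s+\eps}\,dp\,d\theta\,ds=\F(\gamma).
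\end{equation}
Since $\int(k*w)^2\,dR^\theta\rho\le\int w^2\,(k*R^\theta\rho)\,dp$ by Jensen's inequality, \emph{every RRW flow from $\gamma$ is a Radon descent curve}. The following is proved in Appendix~\ref{app:limit}.

\begin{proposition}\label{prop:limit}
Let $\rho^n$ be the RRW flows from $\gamma$ with Gaussian kernels of bandwidth $b_n\to0$ and with $\eps_n\to0$. Along a subsequence, $\rho_t^n\to\rho_t$ weakly for every $t\ge0$. The limit satisfies \eqref{eq:descent} and is a global weak solution of \eqref{eq:RW}. That is, the continuity equation and the identity $-u_tR^\theta\rho_t=\partial_pR^\theta\rho_t+R^\theta(\rho_t\nabla_\theta U)$ hold in distributions.
\end{proposition}

\subsection{Target measures}

The perturbations that the RW geometry fails to detect are those with almost no low-degree part.

\begin{condition}\label{cond:W}
For some $B\ge1$, the functions $|W|$, $|\nabla W|$, and $|\nabla^2W|$ are bounded by $B$, and $\|\Pi_{<m}W\|_2\le B/N$.
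\end{condition}

\begin{proposition}\label{prop:product}
For a small universal $\kappa>0$ and all large $d$, the target \eqref{eq:product} satisfies Condition~\ref{cond:W} with $B=d$ and $m=\lfloor d/C_0\rfloor$. It satisfies a log-Sobolev inequality with a universal constant, and $\int x_i\,d\pi\ge c$ for every $i$.
\end{proposition}

For the log-concave targets, set $D:=\lfloor(d-1)/m\rfloor$. Write $z:=x_1$, and group the next $mD$ coordinates into blocks $y_1,\dots,y_m\in\R^D$. Let
\[
\omega(y):=\frac{(2\ell y,\ |y|^2-\ell^2)}{|y|^2+\ell^2}\in\R^{D+1}
\]
be the inverse stereographic projection onto the unit sphere. We choose $\ell^2\in[D/2,2D]$ so that $\omega$ has Gaussian mean zero. This is possible because, by the law of large numbers, the mean of the last coordinate changes sign on this interval when $D$ is large. For a tensor $\xi\in(\R^{D+1})^{\otimes m}$ define
\begin{equation}\label{eq:spin}
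W_\xi(x):=\sigma\,a(z)\,\big\langle\xi,\omega(y_1)\otimes\dots\otimes\omega(y_m)\big\rangle,\quad a(z):=2+\tanh\frac z{\sqrt D},\quad\sigma^2:=\frac{c_1D}{m\log m},
\end{equation}
where $c_1$ is a small universal constant. Let $\pi_\xi\propto e^{-W_\xi}\gamma$.

For Gaussian $\xi$, this is an $m$-spin glass in $y$ whose inverse temperature increases with $z$. Its free energy pushes $z$ to the right, although the force $-\partial_zW_\xi$ averages to zero over Gaussian $y$.

\begin{proposition}\label{prop:spin}
For every $\xi$,
\begin{equation}\label{eq:flat}
\Pi_{<m}W_\xi=0,\qquad\|\nabla W_\xi\|_2\le dN^{-1/4}|\xi|.
\end{equation}
There is a set $\mathcal E$ of standard Gaussian measure at least $1/2$ such that, for $\xi\in\mathcal E$,
\begin{equation}\label{eq:good}
|W_\xi|\le\frac d4,\quad|\nabla W_\xi|\le\frac{\sqrt d}4,\quad|\nabla^2W_\xi|\le\frac14,\qquad\int x_1\,d\pi_\xi\ge\mu:=\frac{c\sqrt d}{m^{3/2}\log m}.
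\end{equation}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:targets}. In both cases $\F(\gamma)\le2\sup|W|\le2d$ and $\pi$ has a universal log-Sobolev constant. The Fokker--Planck flow from $\gamma$ therefore satisfies $\F(\rho_t)\le2de^{-ct}$.

\section{Lower bound for Radon--Wasserstein flows}\label{sec:RW}

\subsection{Statement and consequences}

\begin{theorem}\label{thm:RW}
Let $c_0:=1/1280$. Suppose that $W$ satisfies Condition~\ref{cond:W} and that
\[1\le T\le N^{c_0}/(d^3B).\]
Then every Radon descent curve satisfies $\Hc(\rho_t|\gamma)\le d^{-30}$ for all $t\le T$.
\end{theorem}

Relative entropy is weakly lower semicontinuous, so the bound passes to the solutions in Proposition~\ref{prop:limit}. Since $|\int x\,d\rho|\le\sqrt{2\Hc(\rho|\gamma)}$, Propositions~\ref{prop:product} and~\ref{prop:spin} give the following.

\begin{corollary}\label{cor:RW}
Let $\rho$ be the RRW flow from $\gamma$ with any $k$ and $\eps$ as above, or a solution of \eqref{eq:RW} given by Proposition~\ref{prop:limit}. For all large $d$:
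\begin{enumerate}
\item For the target \eqref{eq:product}, $|\int x\,d(\rho_t-\pi)|\ge c\sqrt d$ for all $t\le e^{cd}$.
\item If $\xi\in\mathcal E$ and $N^{c_0}\ge d^4$, then $|\int x_1\,d(\rho_t-\pi_\xi)|\ge\mu/2$ for all $t\le N^{c_0}/d^4$.
\end{enumerate}
\end{corollary}

Given $A>0$, a sufficiently large fixed $m$ in the second item yields an error of at least $c_A\sqrt d$ until time $d^A$. The choice $m=\lfloor d^{1/3}/\log d\rfloor$ yields an error of at least $c\sqrt{\log d}$ until time $\exp(cd^{1/3})$.

To prove the theorem we show that, for a suitable small $r$, a curve of RW length $r$ that stays within entropy $r^2$ of $\gamma$ changes $\int W\,d\rho$ by much less than $r^2$. The difficulty is that the metric degenerates. Mass that has been concentrated into a few small clusters moves almost as cheaply as in the Wasserstein geometry, so a concentrated mass of order $r^2$ could change $\int W\,d\rho$ by order $r^2$. The entropy bound alone is too weak to exclude this. We use the structure of Radon velocities to show that at most $Cr^{12/5}$ of the mass is compressed.

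For the rest of this section,
\[\beta:=(m/d)^{1/16}\le\tfrac15,\qquad r:=N^{-1/256},\qquad\text{so that } r^2=\beta^{m/8}\text{ and }r^{-1/5}=N^{c_0}.\]

\subsection{The Gaussian Radon transform}

Let $\nu$ be the product of the uniform probability measure on $\Sd$ with $\gamma_1$. For $h\in L^1(\gamma)$ put
\[\Rg h(\theta,p):=\frac{R^\theta(h\gamma)(p)}{\gamma_1(p)}=\E_\gamma[h\mid x\cdot\theta=p].\]
If $F(\theta,\cdot)$ has coefficients $F_j(\theta)$ in the orthonormal Hermite basis of $L^2(\gamma_1)$, set
\[\|F\|_*^2:=\fint_{\Sd}\sum_{j\ge0}(1+j)^2F_j(\theta)^2\,d\theta.\]
This norm dominates the $L^2(\nu)$ norms of $F$ and $\partial_pF$.

\begin{lemma}\label{lem:smooth}
For $h\in L^2(\gamma)$,
\begin{equation}\label{eq:smooth}
\|\Rg h\|_*\le\|P_\beta h\|_1^{9/10}\|h\|_2^{1/10}+r^2\|h\|_2.
\end{equation}
If $h\ge0$, then, with the convention $0/0=0$,
\begin{equation}\label{eq:sqrt}
\big\|(\partial_p\Rg h)^2/\Rg h\big\|_{L^2(\nu)}\le C\|\Rg h\|_*.
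\end{equation}
\end{lemma}

\begin{proof}
Let $h_j$ be the symmetric Hermite coefficient tensors of $h$, normalized so that $\|h\|_2^2=\sum|h_j|^2$. Then $(\Rg h)_j(\theta)=\langle h_j,\theta^{\otimes j}\rangle$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lambda}
\fint\langle h_j,\theta^{\otimes j}\rangle^2d\theta=\Big\langle h_j\otimes h_j,\fint\theta^{\otimes2j}d\theta\Big\rangle\le\lambda_j|h_j|^2,
\end{equation}
where
\[
\lambda_j^2:=\fint\!\!\fint(\theta\cdot\theta')^{2j}\,d\theta\,d\theta'=\prod_{i=0}^{j-1}\frac{2i+1}{2i+d}\le(j/d)^j.
\]
For $j\le m$ this gives $(1+j)^2\lambda_j\le4^j\beta^{8j}\le\beta^{4j}$. The sequence $(1+j)^4\lambda_j^2$ is nonincreasing, because $(1+\frac1{j+1})^4\le1+\frac{15}{j+1}\le\frac{2j+d}{2j+1}$. Hence $(1+j)^2\lambda_j\le\beta^{4m}$ for $j>m$, and
\[\|\Rg h\|_*\le\|P_\beta P_\beta h\|_2+\beta^{2m}\|h\|_2.\]
Hypercontractivity and H\"older's inequality give
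\[\|P_\beta P_\beta h\|_2\le\|P_\beta h\|_{20/19}\le\|P_\beta h\|_1^{9/10}\|h\|_2^{1/10},\]
which proves \eqref{eq:smooth}.

For \eqref{eq:sqrt}, fix $\theta$ and put $F:=\Rg h(\theta,\cdot)\ge0$ and $G:=F\sqrt{\gamma_1}$. On Hermite functions, both $\partial_p$ and multiplication by $p$ are combinations of the creation and annihilation operators. Thus, for almost every $\theta$, $G\in H^2(\R)$ and
\[\|G''\|_{L^2(\R)}^2+\|p^2G\|_{L^2(\R)}^2\le C\sum_j(1+j)^2F_j^2.\]
For $\delta>0$, integration by parts gives
\[\int\frac{(G')^4}{(G+\delta)^2}\,dp=3\int\frac{(G')^2G''}{G+\delta}\,dp.\]
Applying Cauchy--Schwarz and letting $\delta\to0$, we get $\|(G')^2/G\|_{L^2(\R)}\le3\|G''\|_{L^2(\R)}$. Finally, $G'=(F'-pF/2)\sqrt{\gamma_1}$ implies
\[\sqrt{\gamma_1}\,(F')^2/F\le2(G')^2/G+p^2G/2.\]
Squaring and integrating in $p$ and $\theta$ proves \eqref{eq:sqrt}.
\end{proof}

The next lemma controls a Radon velocity and its divergence without any quantitative lower bound on the projected densities.

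\begin{lemma}\label{lem:pair}
Let $(\rho,v,u)$ be a Radon curve at a time when $v$ is Lipschitz and $\|u\|_\rho<\infty$. Suppose that $\rho=f\gamma$ and $\Hc(\rho|\gamma)\le r^2$. Let $h$ be bounded with $|h|\le f$, and put $S:=\|\Rg h\|_*$. Then
\begin{equation}\label{eq:pair1}
\Big|\int hv\,d\gamma\Big|\le C\|u\|_\rho\,(S^2+rS)^{1/2}.
\end{equation}
If in addition $h\ge0$, then
\begin{equation}\label{eq:pair2}
\Big|\int h\,\dvg v\,d\gamma\Big|\le C\|u\|_\rho\,(S^2+rS)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $E:=\{\Rg f<1/4\}$. Projection decreases relative entropy, so
\[\nu(E)\le4\int\big(\sqrt{\Rg f}-1\big)^2d\nu\le4r^2.\]
We have $\|u\|_\rho^2=\int u^2\,\Rg f\,d\nu$ and $\int hv\,d\gamma=\int\theta u\,\Rg h\,d\nu$. Since $|\Rg h|\le\Rg f$,
\[\int\frac{(\Rg h)^2}{\Rg f}\,d\nu\le4S^2+\int_E|\Rg h|\,d\nu\le4S^2+2rS.\]
Cauchy--Schwarz now gives \eqref{eq:pair1}.

For \eqref{eq:pair2}, suppose first that $h$ has compact support. We claim that
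\[\int h\,\dvg v\,d\gamma=-\int u\,\partial_p\Rg h\,d\nu.\]
The flow map is bi-Lipschitz, so $f$ and $\Rg f$ are locally bounded below and $u\in L^2_{\rm loc}(\nu)$. For smooth compactly supported $h$, the claim follows from integration by parts and $\Rg(\nabla_\theta h)=\partial_p\Rg h$. It extends by mollification, because \eqref{eq:smooth} implies $\|\Rg h\|_*\le2\|h\|_2$.

Using $0\le\Rg h\le\Rg f$ and \eqref{eq:sqrt}, we find
\[\int\frac{(\partial_p\Rg h)^2}{\Rg f}\,d\nu\le4S^2+\int_E\frac{(\partial_p\Rg h)^2}{\Rg h}\,d\nu\le4S^2+CrS.\]
This proves \eqref{eq:pair2} for compactly supported $h$. In general, apply it to $h\mathbf 1_{\{|x|\le L\}}$ and let $L\to\infty$, noting that $\dvg v\in L^1(\gamma)$.
\end{proof}

Let $\mathcal T:=\{P_\beta\varphi:|\varphi|\le1\}$. Then $\|P_\beta h\|_1=\sup_{\phi\in\mathcal T}\int\phi h\,d\gamma$. Every $\phi\in\mathcal T$ is smooth and satisfies $|\phi|\le1$ and $|\nabla\phi|\le\beta/\sqrt{1-\beta^2}\le1$.

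\begin{lemma}\label{lem:hidden}
Under Condition~\ref{cond:W}, for all $\phi,\tilde\phi\in\mathcal T$ and all coordinates $i,j$,
\[\Big|\int\phi\,\partial_iW\,d\gamma\Big|+\Big|\int\tilde\phi\,\partial_j(\phi\,\partial_iW)\,d\gamma\Big|\le CBr^2.\]
\end{lemma}

\begin{proof}
Let $\phi_0$ and $\tilde\phi_0$ be the components of degree at most $m/4$. Since $(1+l)\beta^{2l}\le\beta^l$ for all $l\ge0$,
\[\|\phi_0\|_{H^1(\gamma)}\le\|\phi\|_{H^1(\gamma)}\le1,\qquad\|\phi-\phi_0\|_{H^1(\gamma)}\le\beta^{m/8}=r^2,\]
and likewise for $\tilde\phi$. Replacing $\phi,\tilde\phi$ by $\phi_0,\tilde\phi_0$ therefore changes each integral by at most $CBr^2$.

With $\partial_i^*:=x_i-\partial_i$, the resulting integrals are the pairings of $W$ with $\partial_i^*\phi_0$ and with $\partial_i^*(\phi_0\,\partial_j^*\tilde\phi_0)$. These are polynomials of degree at most $m/2+2<m$. The operator $\partial_i^*$ has norm at most $\sqrt{l+1}$ on polynomials of degree at most $l$. By hypercontractivity, both polynomials thus have $L^2(\gamma)$ norm at most $m3^{m/4+1/2}\le4^m$. The pairings are at most $4^mB/N\le Br^2$.
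\end{proof}

\subsection{Proof of the lower bound}

\begin{proposition}\label{prop:gain}
Assume Condition~\ref{cond:W}. Suppose that a Radon curve on $[0,\tau]$ satisfies
\[\sup_{t\le\tau}\Hc(\rho_t|\gamma)\le r^2,\qquad\int_0^\tau\|u_t\|_{\rho_t}\,dt\le r.\]
Then $|\int W\,d(\rho_t-\gamma)|\le Cd^2Br^{11/5}$ for all $t\le\tau$.
\end{proposition}

\begin{proof}
Dividing $W$ by $B$, we may assume that $B=1$. Write $\rho_t=f_t\gamma$.

\emph{Step 1: little mass is compressed.} Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[3,\infty)$, and $0\le\chi'\le1$. Liouville's formula gives $\log f_t(X_t)=-\int_0^t\dvg v_s(X_s)\,ds$ almost everywhere. Hence
\[\rho_t(f_t>e^3)\le\int\chi(\log f_t)\,d\rho_t=-\int_0^t\!\!\int h_s\,\dvg v_s\,d\gamma\,ds,\qquad h_s:=\chi'(\log f_s)f_s.\]
Here $0\le h_s\le\min(f_s,e^3)$, and $h_s$ vanishes unless $f_s\ge e$. Thus $\|h_s\|_1\le C\|\sqrt{f_s}-1\|_2^2\le Cr^2$, and \eqref{eq:smooth} gives $\|\Rg h_s\|_*\le Cr^{9/5}$. By \eqref{eq:pair2}, the inner integral is at most $Cr^{7/5}\|u_s\|_{\rho_s}$ in absolute value. Therefore
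\begin{equation}\label{eq:bad}
\rho_t(f_t>e^3)\le Cr^{12/5}.
\end{equation}

\emph{Step 2: weakly small functions pair weakly with the velocity.} Suppose that $|\psi|\le2$ and $\sup_{\phi\in\mathcal T}|\int\phi\psi\,d\rho_t|\le\alpha$, where $\alpha\ge r^2$. We claim that
\begin{equation}\label{eq:weak}
\Big|\int\psi v_t\,d\rho_t\Big|\le C\|u_t\|_{\rho_t}\big(\alpha^{9/10}+r^{1/2}\alpha^{9/20}+r^{6/5}\big).
\end{equation}
By \eqref{eq:bad} and Cauchy--Schwarz, the set $\{f_t>e^3\}$ contributes at most $Cr^{6/5}\|u_t\|_{\rho_t}$. For its complement, put $h:=\frac12\psi f_t\mathbf 1_{\{f_t\le e^3\}}$. Then $|h|\le\min(f_t,e^3)$ and $\|P_\beta h\|_1\le\alpha+Cr^{12/5}\le C\alpha$. So $\|\Rg h\|_*\le C\alpha^{9/10}$ by \eqref{eq:smooth}, and \eqref{eq:pair1} proves the claim.

\emph{Step 3: two applications of \eqref{eq:weak}.} First let $\psi=\partial_j(\phi\,\partial_iW)$ with $\phi\in\mathcal T$. By Lemma~\ref{lem:hidden} and Pinsker's inequality we may take $\alpha=Cr$. The right-hand side of \eqref{eq:weak} is then at most $Cr^{9/10}\|u_t\|_{\rho_t}$. The continuity equation and Lemma~\ref{lem:hidden} give
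\[\Big|\int\phi\,\partial_iW\,d\rho_t\Big|\le Cr^2+\int_0^t\Big|\int\nabla(\phi\,\partial_iW)\cdot v_s\,d\rho_s\Big|\,ds\le Cd\,r^{19/10}.\]
We can therefore apply \eqref{eq:weak} to $\psi=\partial_iW$ with $\alpha=Cd\,r^{19/10}$. The three powers of $r$ are now $1.71$, $1.355$, and $1.2$. Summing over $i$ gives
\[\Big|\int\nabla W\cdot v_t\,d\rho_t\Big|\le Cd^2r^{6/5}\|u_t\|_{\rho_t},\]
and integration in time completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:RW}]
The function $\Delta(t):=-\int W\,d(\rho_t-\gamma)$ is continuous and $\Delta(0)=0$. By \eqref{eq:split} and \eqref{eq:descent},
\[\Hc(\rho_t|\gamma)+\int_0^t\|u_s\|_{\rho_s}^2\,ds\le\Delta(t).\]
Suppose that $\Delta$ first reaches $r^2/T$ at a time $\tau\le T$. Then $\Hc(\rho_t|\gamma)\le r^2$ on $[0,\tau]$, and $\int_0^\tau\|u_s\|_{\rho_s}ds\le\sqrt{T\Delta(\tau)}=r$. Proposition~\ref{prop:gain} gives
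\[\Delta(\tau)\le Cd^2BN^{-c_0}r^2\le\frac Cd\cdot\frac{r^2}T<\frac{r^2}T,\]
a contradiction. Thus $\Hc(\rho_t|\gamma)\le r^2$ on $[0,T]$. Finally, $T\ge1$ implies $r^{1/5}=N^{-c_0}\le d^{-3}$, so $r^2\le d^{-30}$.
\end{proof}

\section{Lower bounds for other geometries}\label{sec:general}

We now leave the RW geometry. Let $\xi$ be a standard Gaussian tensor conditioned on $\mathcal E$. For each target $\pi_\xi$, suppose that we are given a weakly continuous solution $(\rho_t,v_t)_{t\le T}$ of the continuity equation, Borel in $\xi$, such that
\begin{equation}\label{eq:monotone}
\rho_0=\gamma,\qquad\F(\rho_t)\le\F(\gamma)\quad\text{for all }t\le T.
\end{equation}
By \eqref{eq:split} and \eqref{eq:good}, $\Hc(\rho_t|\gamma)\le d$. We write $W=W_\xi$.

\subsection{Computing the velocity from particles}

\begin{definition}
An \emph{observer with $Q$ requests} is a randomized measurable procedure that is not given $\xi$ and adaptively makes at most $Q$ requests of the following kinds:
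\begin{enumerate}
\item it chooses $t\le T$ and receives a fresh sample from $\rho_t$;
\item it chooses $x\in\R^d$ and receives $U(x)$, $\nabla U(x)$, and $\nabla^2U(x)$.
\end{enumerate}
Its output is measurable with respect to the $\sigma$-algebra $\G$ generated by its randomness and the answers.
\end{definition}

Computation and precision are unrestricted, and the samples are exact. The usual approximation of a velocity field, which replaces $\rho_t$ by the empirical measure of $n$ independent particles, is an observer with $2n$ requests. Below, $\Pb$ and $\E$ refer jointly to $\xi$ and the observer.

\begin{lemma}\label{lem:info}
For an observer with $Q\ge1$ requests and any $\G$-measurable tensor $b$ with $|b|\le1$, we have $\E\langle\xi,b\rangle^2\le CQd^2$. Consequently $\bar\xi:=\E[\xi|\G]$ satisfies $\E|\bar\xi|^2\le CQd^2$.
\end{lemma}

\begin{proof}
Let $\Pb_0$ describe the same procedure when $\xi$ is an unconditioned Gaussian and all samples are drawn independently from $\gamma$. The chain rule for relative entropy gives $\Hc(\Pb|\Pb_0)\le\log2+Qd$.

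Under $\Pb_0$, the observer learns about $\xi$ only through at most $3Qd^2$ adaptively chosen linear functionals. Append $\langle\xi,b\rangle$ to this list and orthonormalize the functionals in order. Given the past, each new orthonormal coordinate of $\xi$ is a standard normal variable. Hence $\langle\xi,b\rangle^2$ is stochastically dominated by a $\chi^2$ variable with $K:=3Qd^2+1$ degrees of freedom, and $\E_0\exp(\langle\xi,b\rangle^2/4)\le2^{K/2}$. The Donsker--Varadhan formula yields
\[\tfrac14\E\langle\xi,b\rangle^2\le\log2+Qd+\tfrac K2\log2.\]
For the second claim, take $b=\bar\xi/|\bar\xi|$ (zero if $\bar\xi=0$) and apply Jensen's inequality.
\end{proof}

\subsection{Metrics that control the Lipschitz norm}

\begin{condition}\label{cond:lip}
There are $M,Q\ge1$ and $\delta\ge0$ such that:
\begin{enumerate}
\item For all $\xi\in\mathcal E$ and $t\le T$, we have $\|v_t\|_{W^{1,\infty}}\le M$ and
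\[\F(\rho_t)+M^{-2}\int_0^t\|v_s\|_{W^{1,\infty}}^2\,ds\le\F(\gamma).\]
\item For each $t\le T$, some observer with $Q$ requests outputs a vector field $\hat v_t$ with $\E\|\hat v_t-v_t\|_{L^2(\rho_t)}^2\le\delta^2$.
\end{enumerate}
\end{condition}

The inequality in the first item follows from the energy identity of a gradient flow whenever the metric tensor satisfies $\|v\|_{W^{1,\infty}}^2\le M^2g_\rho(v,v)$. The metric may depend on $\rho$, $t$, and $U$, and no continuity in these variables is required. The second item concerns a single time. It does not assume that a particle system follows the flow.

\begin{theorem}\label{thm:lip}
If $T\ge1$ and Condition~\ref{cond:lip} holds, then
\[\Pb\Big(\sup_{t\le T}\Wc(\rho_t,\gamma)>d^{-2}\Big)\le C(dMT)^8\big(\sqrt\delta+\sqrt Q\,N^{-1/4}\big).\]
\end{theorem}

Taking $n=\lceil N^{1/4}\rceil$ particles gives the following consequence.

\begin{corollary}\label{cor:lip}
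Let $d$ be large, $T\ge1$, and $0<\alpha\le1/2$. Suppose that Condition~\ref{cond:lip} holds with $Q=2n$ and $\delta=Mn^{-\alpha}$ for every $n$. If $dMT\le cN^{\alpha/72}$, then for some target with $\frac34I\le\nabla^2U\le\frac54I$,
\[\inf_{t\le T}\Big|\int x_1\,d(\rho_t-\pi)\Big|\ge\frac{c\sqrt d}{m^{3/2}\log m}.\]
\end{corollary}

\begin{remark}
As an example, consider SVGD with a smooth positive definite kernel $K$ such that $K$ and $\partial_{x_i}\partial_{y_i}K$ are bounded on the diagonal by $L\ge1$. The dissipation is the squared reproducing kernel norm of the velocity \cite{Liu}, and $\|v\|_{W^{1,\infty}}$ is at most $\sqrt{dL}$ times that norm. The velocity is the mean of a Hilbert-space-valued variable with second moment at most $CdL$. Corollary~\ref{cor:lip} therefore applies with $M=CdL$ and $\alpha=1/2$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Write $\|\cdot\|$ for the $W^{1,\infty}$ norm, and in this proof set $r:=(6d^2M^2T)^{-1}$. Since $v$ is Lipschitz, $\rho_t=X_t\#\gamma=f_t\gamma$. Let $\tau$ be the largest $t\le T$ with $\int_0^t\|v_s\|\,ds\le r$. For $t\le\tau$ we have $|X_t(x)-x|\le r\le d^{-2}$, so it suffices to bound $\Pb(\tau<T)$.

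For $t\le\tau$ we also have $\det\nabla X_t\le e^{dr}$. Hence $f_t(x)\ge e^{-r(|x|+2d)}$, which implies
\begin{equation}\label{eq:density}
\|f_t-1\|_1=2\int(1-f_t)_+\,d\gamma\le6dr,\qquad\int f_t^{-1}\,d\gamma\le C.
\end{equation}

\emph{Step 1: expansion of the potential energy.} For bounded Lipschitz fields define
\[A_1(v):=\int v\cdot\nabla W\,d\gamma,\qquad A_2(v,w):=\int w\cdot\nabla(v\cdot\nabla W)\,d\gamma=-\int(v\cdot\nabla W)\,\dvg w\,d\gamma.\]
Bounded Lipschitz test functions are admissible in the continuity equation, since $\rho_t$ has a density. Using the equation twice,
\[\int W\,d(\rho_\tau-\gamma)=\int_0^\tau A_1(v_t)\,dt+\int_0^\tau\!\!\int_0^t\!\!\int v_s\cdot\nabla(v_t\cdot\nabla W)\,d\rho_s\,ds\,dt.\]
The last integrand is bounded by $\sqrt d\,\|v_s\|\|v_t\|$. Replacing $\rho_s$ by $\gamma$ and using \eqref{eq:density}, we obtain
\begin{equation}\label{eq:expansion}
\Big|\int W\,d(\rho_\tau-\gamma)\Big|\le Z+3d^2r^3,\qquad Z:=\int_0^\tau|A_1(v_t)|\,dt+\int_0^\tau\!\!\int_0^t|A_2(v_t,v_s)|\,ds\,dt.
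\end{equation}

\emph{Step 2: $Z$ is small.} Fix deterministic times $s\le t$. Project $\hat v_t$ pointwise onto the ball of radius $M$. Then project it in $L^2(\gamma)$ onto the closed convex set $\mathcal V:=\{w:\|w\|\le M\}$, and call the result $w_t$. Neither projection increases the respective distance to $v_t$. On $\{t\le\tau\}$, \eqref{eq:density} and Cauchy--Schwarz give
\[\|w_t-v_t\|_2^2\le2M\|\hat v_t-v_t\|_1\le CM\|\hat v_t-v_t\|_{L^2(\rho_t)}.\]
Thus $\E[\mathbf 1_{\{t\le\tau\}}\|w_t-v_t\|_2]\le C\sqrt{M\delta}$, and the same holds at time $s$.

For $w\in\mathcal V$ we have $\|\dvg w\|_2\le2dM$. The two formulas for $A_2$ then show that, on $\mathcal V$, it is $Md^2$-Lipschitz in each argument for the $L^2(\gamma)$ norm. The same is true of $A_1$. On $\{t\le\tau\}$, replacing $v_t,v_s$ by $w_t,w_s$ therefore costs at most $CM^2d^2\sqrt\delta$ in expectation.

The potential $W_\xi$ is linear in $\xi$. Hence $A_2(w_t,w_s)=\langle\xi,b\rangle$, where $b$ is determined by the two observers, which together make $2Q$ requests. The second formula for $A_2$ and \eqref{eq:flat} give $|b|\le2M^2d^2N^{-1/4}$. By Lemma~\ref{lem:info},
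\[\E|A_2(w_t,w_s)|\le CM^2d^3\sqrt Q\,N^{-1/4},\]
and likewise for $A_1(w_t)$. Integrating over $s$ and $t$,
\[\E Z\le CT^2M^2d^3\big(\sqrt\delta+\sqrt Q\,N^{-1/4}\big).\]

\emph{Step 3: conclusion.} If $\tau<T$, then $\int_0^\tau\|v_t\|\,dt=r$. Cauchy--Schwarz, Condition~\ref{cond:lip}, \eqref{eq:split}, and \eqref{eq:expansion} give
\[\frac{r^2}{M^2T}\le M^{-2}\int_0^\tau\|v_t\|^2\,dt\le Z+3d^2r^3=Z+\frac{r^2}{2M^2T}.\]
So $Z\ge(72d^4M^6T^3)^{-1}$ on this event, and Markov's inequality completes the proof.
\end{proof}

\subsection{Flows with bounded Fisher information}

Our last result needs no metric and no smoothness of the velocity. In exchange, one observer must approximate the velocity on the whole time interval, and the density must not develop extremely fine structure.

\begin{theorem}\label{thm:fisher}
Assume \eqref{eq:monotone}, write $\rho_t=f_t\gamma$, and suppose that
\[\E\int_0^T\|v_t\|_{L^2(\rho_t)}^2\,dt<\infty,\qquad\E\int_0^T\|\nabla\log f_t\|_{L^2(\rho_t)}^2\,dt\le J.\]
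Suppose also that an observer with $Q\ge1$ requests outputs a time-dependent field $\hat v$ with $\E\int_0^T\|\hat v_t-v_t\|_{L^2(\rho_t)}^2dt\le\delta^2$. Then, for every $t\le T$,
\[\E\,\Hc(\rho_t|\gamma)\le2d\,(\delta^2J)^{1/4}+Cd^4QN^{-1/2}.\]
\end{theorem}

Suppose, for instance, that $\delta^2J\le d^{-4}$ and $Q\le d^A$, uniformly over targets with $\frac34I\le\nabla^2U\le\frac54I$. For a large fixed $m$ and large $d$, the right-hand side is then bounded. At any given time $t\le T$, the mean of $\rho_t$ is thus wrong by at least $c_A\sqrt d$ for one of these targets.

\begin{proof}
Let $\bar\rho_t=\bar f_t\gamma:=\E[\rho_t|\G]$. It solves the continuity equation with flux $\E[\rho_tv_t|\G]$. By convexity, its action and its time-integrated Fisher information are almost surely finite. For any solution starting at $\gamma$ with these two properties, the chain rule
\[\Hc(\rho_t|\gamma)=\int_0^t\!\!\int v_s\cdot\nabla\log f_s\,d\rho_s\,ds\]
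holds \cite[Sections 2.4, 10.1.2, and 10.4.4]{AGS}. Apply it to $\rho$ and to $\bar\rho$, and let $\mathbb M$ be the measure $d\rho_s\,ds\,d\Pb$ restricted to $s\le t$. Then
\[\E\,\Hc(\rho_t|\bar\rho_t)=\E\,\Hc(\rho_t|\gamma)-\E\,\Hc(\bar\rho_t|\gamma)=\int v\cdot(\nabla\log f-\nabla\log\bar f)\,d\mathbb M.\]
Since $\nabla\bar f=\E[\nabla f|\G]$, the field $\nabla\log\bar f$ is the orthogonal projection of $\nabla\log f$ in $L^2(\mathbb M)$ onto the fields that depend only on $\G$, $s$, and $x$. The output $\hat v$ is such a field, so we may replace $v$ by $v-\hat v$ in the last integral. Cauchy--Schwarz gives
\begin{equation}\label{eq:mutual}
\E\,\Hc(\rho_t|\bar\rho_t)\le\delta\sqrt J.
\end{equation}

Let $\bar W:=\E[W|\G]=W_{\bar\xi}$. It inherits the three pointwise bounds in \eqref{eq:good}. Since $\E\int(W-\bar W)\,d(\bar\rho_t-\gamma)=0$, \eqref{eq:split} and \eqref{eq:monotone} imply
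\[\E\,\Hc(\rho_t|\gamma)\le-\E\int\bar W\,d(\rho_t-\gamma)-\E\int(W-\bar W)\,d(\rho_t-\bar\rho_t).\]
The second term is at most $d(\delta^2J)^{1/4}$, by \eqref{eq:mutual} and Pinsker's inequality. For the first, Taylor expansion along an optimal coupling and Talagrand's inequality give
\[\Big|\int\bar W\,d(\rho_t-\gamma)\Big|\le\|\nabla\bar W\|_2\,\Wc(\rho_t,\gamma)+\tfrac18\Wc(\rho_t,\gamma)^2\le2\|\nabla\bar W\|_2^2+\tfrac12\Hc(\rho_t|\gamma).\]
By \eqref{eq:flat} and Lemma~\ref{lem:info}, $\E\|\nabla\bar W\|_2^2\le Cd^4QN^{-1/2}$. Rearranging proves the theorem.
\end{proof}

\appendix

\section{Properties of the target measures}\label{app:targets}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
Put $w(z):=\kappa(1+\sin z)\cos(\sqrt d\,z)$ with $\kappa\le1/5$. Then $W=\sum_iw(x_i)$ and its first two derivatives are bounded by $d$. The function $w$ is a combination of exponentials $e^{i\lambda z}$ with $|\lambda|\ge\sqrt d-1$, and the absolute values of the coefficients sum to $2\kappa$. From the Hermite generating function,
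\[\|\Pi_{<m}e^{i\lambda z}\|_2^2=e^{-\lambda^2}\sum_{j<m}\frac{\lambda^{2j}}{j!}\le2^me^{-\lambda^2/2}.\]
Since $\log N\le d(\log C_0)/C_0\le d/5$, we get $\|\Pi_{<m}W\|_2\le de^{-d/5}\le d/N$. The log-Sobolev inequality follows from the Holley--Stroock perturbation lemma and tensorization \cite[Chapter 5]{BGL}.

Averaging over the fast phase shows that, for $\psi(z)=1$ and $\psi(z)=z$,
\[\int\psi e^{-w}\,d\gamma_1\longrightarrow\int\psi(z)\,I_0\big(\kappa(1+\sin z)\big)\,d\gamma_1\qquad\text{as }d\to\infty,\]
where $I_0(t):=\frac1{2\pi}\int_0^{2\pi}e^{-t\cos\vartheta}d\vartheta=1+t^2/4+O(t^4)$. Since $\int z(1+\sin z)^2d\gamma_1=2e^{-1/2}$, the mean of each coordinate tends to $\kappa^2e^{-1/2}/2+O(\kappa^4)$. This is positive for small $\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spin}]
Write $\Omega(y):=\omega(y_1)\otimes\dots\otimes\omega(y_m)$, so that $|\Omega|=1$. The map $\omega$ is $2/\ell$-Lipschitz, and its second directional derivatives are bounded by $C/D$. For a unit vector $b$, the variable $b\cdot\omega$ has Gaussian mean zero. The Gaussian Poincar\'e and concentration inequalities give
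\begin{equation}\label{eq:subgauss}
\E(b\cdot\omega)^2\le8/D,\qquad\E\exp\big(D(b\cdot\omega)^2/32\big)\le\sqrt2.
\end{equation}

\emph{Proof of \eqref{eq:flat}.} A monomial of degree less than $m$ is independent of some block. Integrating over that block shows that it is orthogonal to $W_\xi$.

The second-moment matrices of $\omega$ and of each of its first partial derivatives have norm at most $8/D$. The blocks are independent, so each partial derivative of $W_\xi$ has squared $L^2(\gamma)$ norm at most $9\sigma^2(8/D)^m|\xi|^2$. As $9\sigma^2\le d$ and $8/D\le(m/d)^{1/2}$, summing over the coordinates gives \eqref{eq:flat}.

\emph{Pointwise bounds.} Let $e=(e_1,\dots,e_m)$ be a unit vector in $\R^{mD}$. Let $\omega_i,\omega_i',\omega_i''$ be the value and the first two derivatives of $t\mapsto\omega(y_i+te_i)$ at $t=0$. Then
\[\omega_i'\perp\omega_i,\qquad|\omega_i'|\le C|e_i|/\sqrt D,\qquad|\omega_i''|\le C|e_i|^2/D.\]
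The $m$ terms of $\partial_e\Omega$ are mutually orthogonal. So are the terms of $\partial_e^2\Omega$ in which two distinct blocks are differentiated, indexed by unordered pairs. The norms of the remaining terms of $\partial_e^2\Omega$ sum to at most $C/D$. Hence the sets
\[K_j:=\{D^{j/2}\partial_e^j\Omega(y):y\in\R^{mD},\ |e|=1\},\qquad j=0,1,2,\]
lie in a ball of radius $C$.

An element of $K_j$ is determined by the $3m$ bounded vectors $\omega_i,\sqrt D\,\omega_i',D\omega_i''\in\R^{D+1}$. If these differ by at most $\delta$ for two elements, then the elements differ by at most $Cm^3\delta$. So $K_j$ is covered by $(Cm^3/\delta)^{3m(D+1)}$ balls of radius $\delta\le1$. For standard Gaussian $\xi$, Dudley's entropy integral \cite[Section 8.1]{Ver} gives
\[\E\sup_{b\in K_j}|\langle\xi,b\rangle|\le C\sqrt{mD\log m}.\]
Since $|a^{(j)}|\le3D^{-j/2}$, the product rule yields $\E\sup|\nabla^jW_\xi|\le C\sqrt{c_1}\,D^{1-j/2}$ for $j=0,1,2$. If $c_1$ is small, Markov's inequality shows that the three pointwise bounds in \eqref{eq:good} hold together with probability at least $3/4$.

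\emph{The mean.} We have $\E e^{-W_\xi(x)}=e^{\sigma^2a(z)^2/2}$. Let $\bar\pi:=\bar Z^{-1}e^{\sigma^2a^2/2}\gamma_1$ be the corresponding probability measure on $\R$, and put $\Phi:=\sigma^2aa'\in[0,\sqrt D]$. Integration by parts gives
\[\bar\mu:=\int z\,d\bar\pi=\int\Phi\,d\bar\pi,\qquad\int z^2\,d\bar\pi=1+\int z\Phi\,d\bar\pi.\]
The second identity implies $\int z^2d\bar\pi\le4D$, so $\bar\pi(|z|\le4\sqrt D)\ge3/4$. The first then implies $\bar\mu\ge c\sigma^2/\sqrt D$.

Set $Y:=\bar Z^{-1}\int(z-\bar\mu/2)e^{-W_\xi}\,d\gamma$, so that $\E Y=\bar\mu/2$. Let $q_i:=\omega(y_i)\cdot\omega(\tilde y_i)$ for independent Gaussian blocks $y_i,\tilde y_i$, and let $q:=q_1\cdots q_m$. Then
\[\operatorname{Var}Y=\iint\Big(z-\frac{\bar\mu}2\Big)\Big(\tilde z-\frac{\bar\mu}2\Big)\E\big[e^{\sigma^2a(z)a(\tilde z)q}-1\big]\,d\bar\pi(z)\,d\bar\pi(\tilde z)\le CD\sigma^2\,\E\big[|q|e^{9\sigma^2|q|}\big].\]
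We have $|q|\le(q_1^2+q_2^2)/2$ and $9\sigma^2\le D/32$. By Cauchy--Schwarz and \eqref{eq:subgauss}, the last expectation is at most $\sqrt2\,(8/D)^{m/2}$. Chebyshev's inequality gives
\[\Pb(Y\le0)\le CD^2\sigma^{-2}(8/D)^{m/2}=Cc_1^{-1}Dm\log m\,(8/D)^{m/2}\le\tfrac14\]
for all $m\ge8$, provided that $C_0$, and hence $D$, is large. On $\{Y>0\}$,
\[\int x_1\,d\pi_\xi>\frac{\bar\mu}2\ge\frac{c\sqrt d}{m^{3/2}\log m}.\]
We take $\mathcal E$ to be the intersection of this event with the event on which the pointwise bounds hold.
\end{proof}

\section{Removing the regularization}\label{app:limit}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
By \eqref{eq:split} and \eqref{eq:descent}, $\Hc(\rho_t^n|\gamma)\le2\sup|W|$ and $\int_0^\infty\|v_t^n\|_{L^2(\rho_t^n)}^2dt\le\F(\gamma)$. The curves therefore have bounded second moments and are uniformly $\frac12$-H\"older in $\Wc$. By the Arzel\`a--Ascoli theorem, a subsequence converges weakly at every time. Write $\rho_t^n=f_t^n\gamma$.

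Let $\psi$ be continuous with at most linear growth. The entropy and moment bounds make $\psi f_t^n$ uniformly integrable with respect to $\gamma$. The operator $\Rg$ is a contraction from $L^1(\gamma)$ to $L^1(\nu)$. It is also compact from $L^2(\gamma)$ to $L^2(\nu)$, since $\lambda_j\to0$ in \eqref{eq:lambda} and each Hermite degree is finite-dimensional. Truncating $\psi f_t^n$ shows that $\Rg(\psi f_t^n)$ is precompact in $L^1(\nu)$, and weak convergence identifies the limit. Hence
\[k_n*R^\theta(\psi\rho_t^n)\longrightarrow R^\theta(\psi\rho_t)\quad\text{in }L^1(d\theta\,dp).\]
By bounded convergence, this also holds after integration over bounded time intervals.

Put $\varrho_n:=k_n*R^\theta\rho_t^n$ and $\varrho:=R^\theta\rho_t$. By \eqref{eq:balance}, the functions $G_n:=\eta^n/\sqrt{\varrho_n+\eps_n}$ are bounded in $L^2(dt\,d\theta\,dp)$. Along a further subsequence they converge weakly to some $G$. Since $\sqrt{\varrho_n+\eps_n}\to\sqrt\varrho$ in $L^2_{\rm loc}$,
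\[G\sqrt\varrho=\partial_pR^\theta\rho_t+R^\theta(\rho_t\nabla_\theta U)\]
in distributions. Define $u:=-G/\sqrt\varrho$ on $\{\varrho>0\}$ and $u:=0$ elsewhere.

For $\zeta\in C_c^\infty([0,\infty)\times\R^d)$,
\[\iint\nabla\zeta\cdot v^n\,d\rho_t^n\,dt=-\int F_nG_n\,dp\,d\theta\,dt,\qquad F_n:=\frac{k_n*R^\theta(\rho_t^n\nabla_\theta\zeta)}{\sqrt{\varrho_n+\eps_n}},\]
where $d\theta$ is normalized. We have $|F_n|\le\sup|\nabla\zeta|\sqrt{\varrho_n}$. Moreover, $F_n$ converges locally in measure to $R^\theta(\rho_t\nabla_\theta\zeta)/\sqrt\varrho$, interpreted as zero where $\varrho=0$. Since $\varrho_n\to\varrho$ in $L^1$ on bounded time intervals, generalized dominated convergence shows that $F_n$ converges strongly in $L^2$. The right-hand side therefore tends to $\iint\nabla\zeta\cdot v\,d\rho_t\,dt$, which proves the continuity equation. Inequality \eqref{eq:descent} follows from \eqref{eq:balance} by lower semicontinuity.
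\end{proof}

\end{document}
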